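# Inconsistency of Bagged Nonparametric Bayesian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of bagging on Coram's Bayes estimate of a binary regression function is studied. The prior draws a step function with a geometric number of steps, and the posterior mean is known to be consistent. It is shown that bagging can destroy this consistency, for the regression estimate and for the classifier. With the ordinary bootstrap, every geometric prior fails as soon as one class has conditional probability in $(0,p_1)$ on a set of positive measure, where $p_1\approx0.042$. The threshold is sharp. If the resample size is $cn$ with $c>3/2$, every geometric prior fails at every regression function that is not noiseless. No fixed $c>0$ is universally safe. Priors with Poisson tails remain consistent, but beyond the same threshold they produce polynomially many spurious steps, and the exponent is found exactly.

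## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs, with $X_i$ uniform on $[0,1]$ and $Y_i$ a Bernoulli$(f_0(X_i))$ label. The measurable function $f_0:[0,1]\to[0,1]$ is unknown. Coram [5] estimates it by the posterior mean under a prior on step functions, and finds in simulations that this estimate closely resembles bagged CART. While looking for an explanation he tries bagging the posterior mean itself [5, §4.1.5]. The result is close to the original curve, but the individual bootstrap curves have spikes and their average wobbles.

Do the wobbles go away as $n$ grows? One would expect so, since the estimate is consistent and bagging is meant to stabilize it. This paper shows that they need not, and finds the threshold.

### 1.1 The Prior and the Bagged Estimate

To draw $f$ from the prior $\pi$, first draw the number of steps $K$ from a distribution $\kappa$ that charges every positive integer. Then draw $K-1$ split points and $K$ heights, independently and uniformly from $[0,1]$. The geometric prior is $\kappa(k)=(1-\alpha)\alpha^{k-1}$.

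Draw $m$ pairs with replacement from the data. Unless otherwise stated, $m=\lfloor cn\rfloor$ for a fixed $c>0$, so that $c=1$ is the ordinary bootstrap. Let $\pi^*$ be the posterior computed from this resample and $\hat f^*$ its mean. The *bagged estimate* is
$$\bar f(x)=\mathbb E[\hat f^*(x)\mid\text{data}].$$
Say that *bagging is consistent* at $f_0$ if $\mathbb E\,\pi^*(\|f-f_0\|_1>\epsilon)\to0$ for every $\epsilon>0$. This implies $\mathbb E\|\bar f-f_0\|_1\to0$.

### 1.2 Sample Results

Take $f_0(x)=x$, any geometric prior and any $c$. Without bagging, the posterior is consistent [6]. With bagging, at almost every $x$, the estimate $\bar f(x)$ exceeds $0.99$ with probability bounded away from zero. It also falls below $0.01$ with probability bounded away from zero. The cause is the rarity of one class near each end of the interval, but the damage extends over the whole interval.

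In general the outcome is governed by an explicit number $\theta_*=\theta_*(c,f_0)$, defined in Section 4.

- If $\theta_*<2/5$, bagging is inconsistent for every geometric prior.
- If $\theta_*>2/5$, it is consistent for all sufficiently small $\alpha$.

### 1.3 Where the Threshold Comes From

Here is the heuristic that Section 5 makes rigorous. Repeated observations create rare stretches on which a wrong height fits the resample very well. A function with $k$ steps can put spikes on the best $k/2$ of these, and each spike multiplies the likelihood by about $(n/k)^{1/\theta_*}$.

Placing the two ends of a spike costs a factor $(k/n)^2$. The spike also cuts a long step in two, and the extra height costs $(k/n)^{1/2}$. Spikes therefore pay when $1/\theta_*>5/2$. In that case the profit per spike is unbounded as $k/n\to0$, so no constant penalty $\log(1/\alpha)$ per step can offset it.

### 1.4 Outline

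Section 2 reviews the literature. Section 3 collects facts about the posterior, and Section 4 studies $\theta_*$. Section 5 proves matching bounds on the predictive probabilities. Section 6 proves the main theorems, and Section 7 discusses them.

## 2 Literature

### 2.1 Theoretical Results

Coram [5] proves consistency when the tail of $\kappa$ is at most $e^{-\beta k\log k}$. Coram and Lalley [6] prove it, in probability, for every $\kappa$ with infinite support and every $f_0\not\equiv\frac12$. Their main step is to show that models with order $n$ steps have exponentially smaller predictive probability than simpler ones. That step can fail for a resample.

Grünwald and Langford [10] construct misspecified classification problems in which Bayes procedures are inconsistent. Here the model for the original data is correct, and only the resampling is at fault.

### 2.2 Related Work on Bagging

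Bagging is due to Breiman [3]. With small resamples it can turn an inconsistent rule into a consistent one; see Biau, Devroye and Lugosi [1].

Bühlmann [4] named the bagged posterior "BayesBag." Huggins and Miller [11, 12] develop its theory for regular parametric models and for model selection. They suggest $m=n$ as a conservative default, and show that $m=2n$ is calibrated when a regular parametric model is correct.

It is known that ties in a resample favor complex models. Coram saw this for cross-validated CART [5, §4.1.2]. Steck and Jaakkola [13] quantify it for graphical models, where the leading bias is half of Akaike's penalty, a constant per parameter.

### 2.3 The Contributions of this Paper

With movable split points, the effect of ties is of order $\log(n/k)$ per parameter, which is enough to reverse the Occam factor. This paper finds the coefficient and derives sharp conditions for inconsistency from it. I know of no earlier consistency analysis of this bagged estimate.

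Two techniques are borrowed from the study of disordered polymers. They are the rare-stretch strategy of Bodineau and Giacomin [2], and fractional moments with coarse graining [7, 14]. Lemma 6 is a one-dimensional instance of the disjoint-occurrence idea of van den Berg and Kesten [15]. The inequality defining $\theta_*$ is a weighted form of the "central condition" of [9].

## 3 Representing the Posterior

"With high probability" (w.h.p.) means with probability tending to one, over data and resample together. Constants $C$ and $a>0$ may change from line to line.

Let $W_i$ be the number of copies of the $i$th pair in the resample. Write $\tilde g(x,1)=g(x)$ and $\tilde g(x,0)=1-g(x)$, and put $L(g)=\prod_i\tilde g(X_i,Y_i)^{W_i}$. For an interval $I$, let $N^1(I)$ and $N^0(I)$ count the resampled ones and zeros in $I$ with multiplicity, and let $N(I)$ be their sum. Put
$$\ell_I(s)=s^{N^1(I)}(1-s)^{N^0(I)},\qquad B(I)=\int_0^1\ell_I(s)\,ds=\Big[(N(I)+1)\tbinom{N(I)}{N^1(I)}\Big]^{-1}.$$
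A vector $v$ of $k-1$ splits determines cells $I_1,\dots,I_k$. Define
$$\rho_k(v)=\prod_jB(I_j),\qquad R_k=\frac1{L(f_0)}\int_{[0,1]^{k-1}}\rho_k(v)\,dv.$$
Then $\pi^*(K=k)\propto\kappa(k)R_k$, and the ordered splits have posterior density proportional to $\kappa(k)(k-1)!\,\rho_k(v)$. Given the splits, the height on a cell $I$ has mean $(N^1(I)+1)/(N(I)+2)$.

**Lemma 1.** *Write $N=N(I)$.*

1. $4^{-N}\le B(I)\le1$.
2. *If $I$ is split into $I'$ and $I''$, then $B(I')B(I'')\ge B(I)/(1+\min\{N(I'),N(I'')\})$.*
3. *If $s\in[\eta,1-\eta]$, then $B(I)\ge\frac\eta2(N+1)^{-1/2}\ell_I(s)$.*
4. *If $0<\theta\le1$, then $B(I)^\theta\le C(N+1)^{(1-\theta)/2}\int_0^{\pi/2}\ell_I(\sin^2\varphi)^\theta\,d\varphi$.*

*Proof.* Part 1 is clear. Part 2 holds because the product of the binomial coefficients for $I'$ and $I''$ is at most the one for $I$.

For part 3, let $0\le t\le\eta/(2\sqrt{N+1})$. Then
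$$\ell_I(s+t)+\ell_I(s-t)\ge2\ell_I(s)(1-t^2/\eta^2)^{N/2}\ge\ell_I(s).$$
Now integrate over $t$.

For part 4, assume $N\ge1$ and let $M=\max\ell_I$. Pinsker's inequality gives $\ell_I(s)\le Me^{-2N(s-N^1/N)^2}$, so $B(I)\le CM/\sqrt N$. The Krichevsky–Trofimov bound [16, Lemma 1] states that $\frac2\pi\int_0^{\pi/2}\ell_I(\sin^2\varphi)\,d\varphi\ge M/(2\sqrt N)$. Combine these, using $(\ell_I/M)^\theta\ge\ell_I/M$. ∎

**Lemma 2.** *Suppose only that $m\to\infty$ and $m=O(n)$. For each $\delta>0$ there is an $\epsilon>0$ such that the following hold w.h.p.*

1. *$R_k\le e^m$ for all $k$.*
2. *$\sum_k\kappa(k)R_k\ge e^{-\delta m}$. If $f_0$ is a step function with values in $(0,1)$, the sum is at least $m^{-C}$.*
3. *Every $g$ with at most $\epsilon m$ steps satisfies $L(g)/L(f_0)\le\exp\{m(\delta-2\|g-f_0\|_1^2)\}$.*

*Proof.* The resample average of a square-integrable function $\psi$ has mean $\mathbb E\psi$ and variance at most $(1/m+1/n)\mathbb E\psi^2$, so it obeys the weak law. Part 1 follows, since $R_k\le1/L(f_0)$ and $\mathbb E\log(1/\tilde f_0)\le\log2<1$.

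There are step functions $g_0$ with values in $(0,1)$ for which $\mathrm{KL}(f_0,g_0)=\mathbb E\log(\tilde f_0/\tilde g_0)$ is arbitrarily small [5, §5.3]. Let such a $g_0$ have $k_0$ steps. W.h.p. no resampled point is within $m^{-2}$ of its jumps. Placing the splits there and using Lemma 1(3) gives $R_{k_0}\ge m^{-C}L(g_0)/L(f_0)$. The weak law now gives part 2.

For part 3, let $\mathcal A$ consist of the sets $A\times\{y\}$ with $A$ a union of at most $\epsilon m$ intervals. Its shatter coefficient on $N$ points satisfies $S(N)\le2\sum_{j\le2\epsilon m}\binom Nj$. The Vapnik–Chervonenkis inequality [8, Theorem 12.5] bounds by $8S(N)e^{-Nt^2/32}$ the probability that an empirical measure of $N$ independent draws errs by more than $t$ somewhere on $\mathcal A$. Apply it to the data, and then conditionally to the resample. For small $\epsilon$, w.h.p. the resample frequencies are within $2t$ of the true probabilities throughout $\mathcal A$.

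Let $g_\eta=(g+\eta)/(1+2\eta)$. For each label, the superlevel sets of $\log(\tilde g+\eta)$ belong to $\mathcal A$. Integrating over levels gives, uniformly in $g$,
$$\frac1m\log\frac{L(g)}{L(f_0)}\le\log(1+2\eta)-\mathrm{KL}(f_0,g_\eta)+4t\log(1+1/\eta)+o_P(1).$$
By Pinsker's inequality, $\mathrm{KL}(f_0,g_\eta)\ge2\|g-f_0\|_1^2-4\eta$. Choose $\eta$ small, then $t$, then $\epsilon$. ∎

## 4 The Exponent

Let $W$ be Poisson$(c)$, the limiting law of $W_i$. Put $G_\theta(r)=\mathbb Er^{\theta W}=\exp\{c(r^\theta-1)\}$ and
$$\Phi_\theta(p,s)=p\,G_\theta\Big(\frac sp\Big)+(1-p)\,G_\theta\Big(\frac{1-s}{1-p}\Big),$$
omitting any term of weight zero. This is the $\theta$th moment of the likelihood ratio of $s$ to $p$ for one Bernoulli$(p)$ label repeated $W$ times. Define
$$\theta(p)=\sup\{\theta\in(0,1]:\Phi_\theta(p,s)\le1\text{ for all }s\in[0,1]\},\qquad\theta_*=\operatorname*{ess\,inf}_x\theta(f_0(x)).$$
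For $0<s<1$, $\Phi_\theta$ is convex in $\theta$ and $\Phi_0=1$. Hence the inequality in the definition holds for every $\theta\le\theta(p)$. Clearly $\theta(p)=\theta(1-p)$ and $\theta(0)=\theta(1)=1$.

**Lemma 3.**

1. *For $0<p<1$ we have $0<\theta(p)\le1/(1+c)$, with equality at $p=\frac12$. Also $\theta(p)\to0$ as $p\downarrow0$.*
2. *For $c<3/2$, the number*
$$p_c=\max\{p\in(0,1):\Phi_{2/5}(p,s)\ge1\text{ for some }s\in(p,1]\}$$
*exists and is less than $\frac12$. On $(0,p_c)$ we have $\theta(p)<2/5$. On each compact subset of $(p_c,1-p_c)$ we have $\inf\theta(p)>2/5$.*

*Proof.* Write $G_\theta''=AD$, where $A(r)=c\theta r^{\theta-2}G_\theta(r)$ and $D(r)=c\theta r^\theta-(1-\theta)$. Thus $G_\theta$ is strictly concave up to $r_\theta=((1-\theta)/(c\theta))^{1/\theta}$ and strictly convex afterwards.

The likelihood ratio has mean one. Since $r_\theta\to\infty$ as $\theta\to0$, Jensen's inequality gives $\theta(p)>0$. If $\theta>1/(1+c)$ then $r_\theta<1$, so $\Phi_\theta(p,s)>1$ for $s\ne p$ near $p$. For fixed $\theta$, we have $\Phi_\theta(p,\frac12)\to\infty$ as $p\downarrow0$.

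Now let $\theta\le1/(1+c)$. Then $A$ is strictly decreasing on $(0,2]$, because there
$$r(\log A)'=c\theta r^\theta+\theta-2\le(1-\theta)(1+\theta)+\theta-2<0.$$
Also $D$ is increasing and concave with $D(1)\le0$. So $D(1-t)<0$ and $D(1+t)\le-D(1-t)$ for $0<t<1$. It follows that $G_\theta''(1+t)+G_\theta''(1-t)<0$, and hence
$$\Phi_\theta(\tfrac12,s)<1\quad\text{for }s\ne\tfrac12.\tag{1}$$
This proves part 1.

For part 2, let $\theta<1/(1+c)$. The secant slope $\sigma(r)=(G_\theta(r)-1)/(r-1)$ is strictly decreasing on $[0,r_\theta]$, and
$$\Phi_\theta(p,s)-1=(s-p)\Big[\sigma\Big(\frac sp\Big)-\sigma\Big(\frac{1-s}{1-p}\Big)\Big].$$
Suppose that $s>p$ and $\Phi_\theta(p,s)\ge1$. Two things follow:

- (a) $s\ge r_\theta\,p$.
- (b) $\Phi_\theta(p',p's/p)>1$ for $0<p'<p$, since the first argument of $\sigma$ is unchanged and the second moves up towards $1$.

The set defining $p_c$ is nonempty by part 1. It is closed in $(0,1)$ by (a) and compactness. It is an initial interval by (b), and it omits $\frac12$ by (1). So it equals $(0,p_c]$ with $p_c<\frac12$, and (b) gives $\theta(p)<2/5$ for $p<p_c$.

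If the last claim failed, there would be $\theta_j\downarrow2/5$, points $p_j$ in a compact subset of $(p_c,1-p_c)$, and $s_j$ with $\Phi_{\theta_j}(p_j,s_j)>1$. By symmetry we may take $s_j>p_j$. By (a), a limit point of the $p_j$ would lie in $(0,p_c]$, which is impossible. ∎

Numerically $p_1\approx0.042$; for instance, $\Phi_{2/5}(0.04,0.8)\approx1.007$ when $c=1$. No proof uses these decimals.

## 5 The Predictive Probabilities

This section bounds $R_k$ from both sides in terms of
$$\gamma(\theta)=\frac1{2\theta}-\frac54 .$$

Throughout the section, covariates are rescaled to $[0,n]$, while norms of regression functions still refer to $[0,1]$. In the *Poisson model*, the covariates form a unit-rate Poisson process and the $W_i$ are independent Poisson$(c)$ variables. Conditioning on there being $n$ points with $\sum W_i=m$ recovers the bootstrap. This event has probability at least $a/n$. So an event that fails with probability $o(1/n)$ in the Poisson model holds w.h.p. for the bootstrap.

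For $0<s<1$, put
$$\Lambda_s(I)=\frac{\ell_I(s)}{\prod_{X_i\in I}\tilde f_0(X_i,Y_i)^{W_i}},\qquad b(I)=\int_0^1\Lambda_s(I)\,ds.$$
Then
$$R_k=\frac{(k-1)!}{n^{k-1}}\int_{0<v_1<\dots<v_{k-1}<n}\prod_jb(I_j)\,dv.\tag{2}$$
In the Poisson model, disjoint intervals are independent and
$$\mathbb E\Lambda_s(I)^\theta=\exp\int_I\big(\Phi_\theta(f_0(t/n),s)-1\big)\,dt.\tag{3}$$
Lemmas 4–6 concern this model.

### 5.1 A Lower Bound

The first lemma says how often a profitable stretch occurs.

**Lemma 4.** *Suppose $p,s\in(0,1)$ and $\Phi_\theta(p,s)>1$. There are a constant $T$ and an open interval $V\ni p$, with closure in $(0,1)$, such that the following holds for all large $h$. If $f_0$ equals a constant $p'\in V$ on an interval $I$ of length $Th$, then*
$$\mathbb P\big(\Lambda_s(I)\ge e^h,\ N(I)\le h^2\big)\ge e^{-\theta h}.$$

*Proof.* The function $\psi(t)=\Phi_t(p',s)-1$ is strictly convex, with $\psi(0)=0$ and $\psi'(0)<0$. For $p'$ near $p$ it has a simple root $t_0\in(0,\theta)$, which is continuous in $p'$. Choose $A>1$, $T$ and $V$ so that $At_0<\theta$ and $1<T\psi'(t_0)<A$ throughout the closure of $V$.

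By (3), $\Lambda_s(I)^{t_0}\,d\mathbb P$ is a probability measure. Under it, $\log\Lambda_s(I)$ has mean $Th\psi'(t_0)$ and variance $O(h)$. Chebyshev's inequality gives
$$\mathbb P(h\le\log\Lambda_s(I)\le Ah)\ge e^{-At_0h}(1-O(1/h)).$$
Finally, $\mathbb P(N(I)>h^2)\le e^{-h^2}\mathbb Ee^{N(I)}=e^{-h^2+O(h)}$. ∎

**Proposition 1.** *Let $\theta_*<\theta<1$. There is an $\epsilon_0>0$ such that w.h.p.*
$$\log R_k\ge\gamma(\theta)\,k\log(n/k)$$
*for any sequence $k=k_n\le\epsilon_0n$ with $\liminf k/n>0$. If $f_0$ is a step function with values in $(0,1)$, the last condition can be relaxed to $k/\log n\to\infty$.*

*Proof.* Fix $\theta_*<\theta_1<\theta_2<\theta$. Some $p\in(0,1)$ in the essential range of $f_0$ has $\theta(p)<\theta_1$. Choose $s$ with $\Phi_{\theta_1}(p,s)>1$, and take $T$ and $V$ from Lemma 4. Let $\mu>0$ be the measure of $\{x\in[0,1]:f_0(x)\in V\}$, and set $h=\theta_2^{-1}\log(n/k)$.

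Choose a fixed step function $g_0$, with $k_0$ steps and values in $(0,1)$, so close to $f_0$ that

- $\{g_0\in V\}$ has measure at least $\mu/2$;
- $n\|f_0-g_0\|_1\le k$ for large $n$;
- $L(g_0)/L(f_0)\ge e^{-k}$ w.h.p.

This is possible when $\liminf k/n>0$, as in Lemma 2. In the step function case take $g_0=f_0$.

Inside the steps on which $g_0\in V$, and at distance at least one from the jumps, place at least $\mu n/(3(Th+2))$ disjoint windows. Each window consists of a center of length $Th$ and two margins of length one. Call it *good* if its margins contain no points and its center satisfies the event of Lemma 4, with $g_0$ replacing $f_0$ in $\Lambda_s$.

If the labels were generated from $g_0$, the expected number of good windows would be at least
$$\frac{\mu n}{3e^2(Th+2)}\Big(\frac kn\Big)^{\theta_1/\theta_2}\ge2k,$$
provided $\epsilon_0$ is small. The labels under $f_0$ and $g_0$ can be coupled to differ at $n\|f_0-g_0\|_1$ points on average. So under $f_0$ the expected number is at least $k$. The windows are independent, and by Chernoff's bound at least $k/2$ are good, except with probability $e^{-k/8}=o(1/n)$. The same therefore holds w.h.p. for the bootstrap, to which we return.

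Select $q=\lfloor(k-k_0)/2\rfloor$ good windows. Put one split in each of their margins, and one within $1/n$ of each jump of $g_0$, where w.h.p. there are no data. This gives $k'=k_0+2q\in\{k-1,k\}$ cells. Given $K=k'$, such splits have prior probability at least
$$(k'-1)!\,n^{-(k'-1)}n^{-k_0}\ge(k/(en))^kn^{-k_0}.$$

Apply Lemma 1(3), with height $s$ on the $q$ selected cells and the height of $g_0$ on the others. These heights have likelihood at least $L(g_0)e^{qh}$. All but at most $k_0$ of them lie in $V\cup\{s\}$, so one value of $\eta$ serves for those. Each selected cell has $N\le h^2$. There are $q+k_0\ge k/2$ other cells, and for them the arithmetic-geometric mean inequality gives
$$\prod(N+1)^{1/2}\le(1+2m/k)^{(q+k_0)/2}.$$
Also $R_k\ge R_{k-1}/(m+1)$ by Lemma 1(2). Altogether,
$$\log R_k\ge\frac{kh}2-k\log\frac nk-\frac k4\log\frac nk-Ck\log h-O(\log n),$$
where $C$ does not depend on $g_0$. The first three terms sum to $\gamma(\theta_2)k\log(n/k)$. Since $\gamma(\theta_2)>\gamma(\theta)$, the claim follows for small $\epsilon_0$. ∎

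### 5.2 An Upper Bound

We must now show that no arrangement of splits does substantially better. Two lemmas are needed, one for a single cell and one to separate neighboring cells.

Say that $I=[u,v)\subset[0,n]$ has *type* $(\lambda,i)$, with $\lambda\in\{1,2,4,\dots\}$, if
$$\lambda\le\max(|I|,1)<2\lambda\quad\text{and}\quad i=\lfloor u/\lambda\rfloor.$$
Such an interval lies in $U=[i\lambda,(i+3)\lambda)$.

**Lemma 5.** *If $0<\theta<\theta_*$, then $\mathbb E\sup_Ib(I)^\theta\le C\lambda^{-\theta/2}$, where the supremum is over intervals of one type $(\lambda,i)$. The constant depends only on $c$, $\theta$ and $\theta_*$.*

*Proof.* Since $\theta_*>0$, Lemma 3 gives an $\eta>0$ with $f_0\in\{0,1\}\cup[\eta,1-\eta]$ a.e. For $\lambda=1$, use $b(I)\le\eta^{-N(U)}$. Assume now that $\lambda\ge2$.

Fix $\theta_1\in(\theta,\theta_*)$. Write $s=\sin^2\varphi$ and $p=\sin^2\varphi_p$, with angles in $[0,\pi/2]$. For $p=f_0(x)$ and almost every $x$, we claim that
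$$\Phi_{\theta_1}(p,s)\le1-a(\varphi-\varphi_p)^2.\tag{4}$$
First let $p\in[\eta,1-\eta]$. The function $t\mapsto\Phi_t(p,s)$ equals $1$ at $0$ and is at most $1$ at $\theta_*$. Its second derivative is at least $ce^{-c}\eta(s-p)^2$, as is seen by keeping only $W=1$ and the label whose likelihood ratio exceeds one. Moreover,
$$|s-p|=|\sin(\varphi-\varphi_p)|\sin(\varphi+\varphi_p)\ge\tfrac2\pi\sqrt\eta\,|\varphi-\varphi_p|.$$
This gives (4). For $p=0$, use $\Phi_{\theta_1}(0,s)\le e^{-c\theta_1s}$. The case $p=1$ is symmetric.

Cut $U$ into six intervals of length $\lambda/2$. Every $I$ of the given type contains one of them, so it suffices to treat the intervals containing a fixed one, $Q$. For these,
$$\Lambda_s(I)\le S^-\Lambda_s(Q)S^+,$$
where $S^-$ and $S^+$ are the suprema of $\Lambda_s$ over intervals adjoining $Q$ on the left and on the right. The three factors are independent.

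As an endpoint moves away from $Q$, the process $\Lambda_s^{\theta_*}$ is a nonnegative supermartingale, by (3). Hence $\mathbb P(S^\pm>y)\le y^{-\theta_*}$, and $\mathbb E(S^\pm)^{\theta_1}\le C$. Let $\bar\varphi$ be the average of $\varphi_{f_0}$ over $Q$. Then (3) and (4) give
$$\mathbb E\sup_I\Lambda_s(I)^{\theta_1}\le Ce^{-a\lambda(\varphi-\bar\varphi)^2}.$$
Each moment of $(N(U)+1)/\lambda$ is bounded uniformly in $\lambda$. So Lemma 1(4) and Hölder's inequality yield
$$\mathbb E\sup_Ib(I)^\theta\le C\lambda^{(1-\theta)/2}\int e^{-a\lambda(\varphi-\bar\varphi)^2}d\varphi\le C\lambda^{-\theta/2}.\qquad∎$$

**Lemma 6.** *Let $\mathcal I_1,\dots,\mathcal I_k$ be countable families of half-open intervals. Let $F(I)>0$ depend only on the points in $I$, with their labels and multiplicities. Then*
$$\mathbb E\sup\prod_jF(I_j)\le4^k\prod_j\mathbb E\sup_{I\in\mathcal I_j}F(I),$$
*where the first supremum is over disjoint $I_j\in\mathcal I_j$ arranged from left to right.*

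*Proof.* By monotone convergence we may assume the families are finite. Put $S_j=\max_{\mathcal I_j}F$, and fix levels $y_1,\dots,y_k$. Let $\tau_0=0$. Let $\tau_j$ be the smallest right endpoint of an $I\in\mathcal I_j$ that lies to the right of $\tau_{j-1}$ and has $F(I)\ge y_j$, with $\tau_j=\infty$ if there is none.

The event $\{\tau_{j-1}=t\}$ depends only on the points to the left of $t$. Therefore $\mathbb P(\tau_k<\infty)\le\prod_j\mathbb P(S_j\ge y_j)$. If some admissible choice has $F(I_j)\ge y_j$ for all $j$, then $\tau_k<\infty$. Summing over dyadic levels bounds the expectation by
$$\prod_j\sum_{l\in\mathbb Z}2^{l+1}\mathbb P(S_j\ge2^l)\le\prod_j4\,\mathbb ES_j.\qquad∎$$

**Proposition 2.** *Let $0<\theta<\min(\theta_*,2/3)$. There is a constant $C=C(c,\theta,\theta_*)$ such that w.h.p., simultaneously for $1\le k\le n$,*
$$\log R_k\le\gamma(\theta)\,k\log(n/k)+C(k+\log n).$$

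*Proof.* Work in the Poisson model. Divide the integral (2) according to the types $(\lambda_j,i_j)$ of the cells, and put $\mu_j=\min(\lambda_j,\lambda_{j+1})$. Three facts control this decomposition:

- Given the types, the split $v_j$ is confined to an interval of length at most $3\mu_j$.
- We have $i_1=0$. Given the scales and $i_j$, there are at most $3\lambda_j/\lambda_{j+1}+2\le5\lambda_j/\mu_j$ choices of $i_{j+1}$.
- The scales satisfy $\sum\lambda_j\le n+k\le2n$.

Almost every split vector can be moved to a rational one without changing the types or contents of its cells, so Lemma 6 applies. Use $(\sum x_l)^\theta\le\sum x_l^\theta$, and then Lemmas 6 and 5:
$$\mathbb ER_k^\theta\le C^k\Big(\frac kn\Big)^{\theta(k-1)}\sum_{\lambda_1,\dots,\lambda_k}\ \prod_{j<k}\lambda_j\mu_j^{\theta-1}\prod_{j\le k}\lambda_j^{-\theta/2}.$$

Put $\omega=\frac12-\frac\theta4$. Since $\theta\le2/3$, we have $\mu_j^{\theta-1}\le\mu_j^{-\omega}$. Each summand is therefore at most
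$$\lambda_1^\omega\lambda_k^{\omega-1}\prod_{j<k}\Big(\frac{\lambda_j\lambda_{j+1}}{\mu_j}\Big)^\omega\le\Big[\lambda_1\prod_{j<k}(\lambda_j+\lambda_{j+1})\Big]^\omega\le\Big(\frac{4n}k\Big)^{\omega k}.$$
The last step is the arithmetic-geometric mean inequality.

By concavity, the nonnegative integers $\log_2\lambda_j$ sum to at most $k\log_2(2n/k)$. Hence there are at most $(e\log_2(4n/k))^k$ summands. Since $\omega-\theta=\theta\gamma(\theta)$,
$$\mathbb ER_k^\theta\le n\Big[C\log(4n/k)\,(n/k)^{\theta\gamma(\theta)}\Big]^k.$$
By Markov's inequality, the probability that $R_k^\theta$ exceeds $n^3$ times this bound for some $k\le n$ is at most $n^{-2}$. So the bound transfers to the bootstrap. To absorb the logarithm, run the argument with a slightly larger $\theta$; this suffices because $\gamma$ is strictly decreasing. ∎

The two propositions identify the Occam factor of a resample. Note that $\theta_*\le2/3$ in the next statement, by Lemma 3.

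**Corollary 1.** *Let $c\ge\frac12$ and let $f_0$ be a step function with values in $(0,1)$. If $k/\log n\to\infty$ and $k/n\to0$, then*
$$\frac{\log R_k}{k\log(n/k)}\longrightarrow\frac1{2\theta_*}-\frac54\quad\text{in probability.}$$

## 6 Consistency and Inconsistency

### 6.1 A Consistency Proof

**Theorem 1.** *Put $\alpha=\limsup\kappa(k)^{1/k}$. Bagging is consistent at $f_0$ in each of the following cases.*

1. *$\alpha=0$, $m\to\infty$ and $m=O(n)$.*
2. *$\alpha<1$, $m\to\infty$ and $m=o(n)$.*
3. *$m=\lfloor cn\rfloor$, $\theta_*>2/5$ and $\alpha<\alpha_0$, where $\alpha_0>0$ depends only on $c$ and $\theta_*$.*

*Proof.* By Lemma 2(2) and (3), it suffices to show that for every $\epsilon>0$ the sum $\sum_{k>\epsilon m}\kappa(k)R_k$ is w.h.p. exponentially small in $m$. In case 1 this follows from Lemma 2(1).

In case 2, let $R_k^\circ$ be computed with $\min(W_i,1)$ in place of $W_i$. It is a mixture of ordinary likelihood ratios, so $\mathbb ER_k^\circ\le1$. Likelihood factors are at most one, so $R_k\le e^SR_k^\circ$, where
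$$S=\sum_i(W_i-1)^+\log\frac1{\tilde f_0(X_i,Y_i)}.$$
Here $\mathbb ES\le\binom m2/n=o(m)$. Apply Markov's inequality to $S$ and to $\sum_{k>\epsilon m}\kappa(k)R_k^\circ$.

In case 3, take $\theta>2/5$ in Proposition 2, so that $\gamma(\theta)<0$. Together with Lemma 2(1) for $k>n$, this gives $R_k\le n^Ce^{Ck}$ for all $k$, w.h.p. Take $\alpha_0=e^{-C}$. ∎

### 6.2 An Inconsistency Proof

Proposition 1 will show that the bootstrap posterior has too many steps. This alone does not settle the matter, because averaging might cancel their effect. The next lemma rules that out.

**Lemma 7.** *Suppose $0<\alpha_-\le\kappa(k+1)/\kappa(k)\le\alpha_+<\infty$ for all $k$. Suppose also that $\pi^*(\epsilon n\le K\le Mn)\to1$ in probability, for some $0<\epsilon<M<\infty$. Let $x\in(0,1)$ be a Lebesgue point of $f_0$ with $0<f_0(x)<1$. Then for every $\eta>0$,*
$$\liminf_n\mathbb P(\bar f(x)>1-\eta)>0\quad\text{and}\quad\liminf_n\mathbb P(\bar f(x)<\eta)>0.\tag{5}$$

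*Proof.* By symmetry it suffices to prove the first claim. We work on $[0,1]$ again. Let $J=[x,x+\delta/n)$. Let $\mathcal E$ be the event that $J$ contains exactly $r$ of the original points, all labelled one. For fixed $r$ and $\delta$,
$$\mathbb P(\mathcal E)\to e^{-\delta}(\delta f_0(x))^r/r!>0.$$
Thus the hypothesis on $K$ also holds given $\mathcal E$.

Let $v_-$ be the last split to the left of $J$, or $0$ if there is none. Let $v_+$ be the first split to its right, or $1$ if there is none. Put $N_-=N([v_-,x))$ and $N_+=N([x+\delta/n,v_+))$. Fix $\xi>0$. We choose a constant $D$, then $r$, then $\delta$.

*Step 1: the neighboring cells are small.* Insert a split at $u\in(v_-,x)$. By Lemma 1(2), this multiplies the posterior density by at least $\alpha_-K/(1+N([v_-,u)))$. The insertion is injective, because $u$ becomes the last split to the left of $x$, and it preserves Lebesgue measure. Hence
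$$\int\bigg[\alpha_-K\int_{v_-}^x\frac{du}{1+N([v_-,u))}\bigg]d\pi^*\le1.\tag{6}$$

Let $F(t)=N([x-t/n,x))$. Given $\mathcal E$, it has mean $(c+o(1))t$ and variance at most $(c+c^2+o(1))t$, uniformly in $t$. Fix $\zeta\in(0,c)$. Apply Chebyshev's inequality along a geometric sequence and use the monotonicity of $F$. This gives a $t_0$, independent of $r$ and $\delta$, such that for large $n$
$$|F(t)-ct|\le\zeta t\quad\text{for all }t_0\le t\le nx,$$
with conditional probability at least $1-\xi$.

Work on this event, and put $t_1=n(x-v_-)$. If $D$ is large enough, then $N_->D$ forces $t_1\ge t_0$ and $\zeta t_1\ge1+ct_0$. For $u=v_-+t/n$ we then have
$$1+N([v_-,u))=1+F(t_1)-F(t_1-t)\le ct+3\zeta t_1.$$
So the inner integral in (6) is at least $(cn)^{-1}\log(1+c/(3\zeta))$. Taking $\zeta$ small gives
$$\pi^*(K\ge\epsilon n,\ N_->D)\le\xi.$$
The same argument applies to $N_+$. The constant $D$ does not depend on $r$ or $\delta$.

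*Step 2: $J$ holds many ones.* Given $\mathcal E$, the count $N(J)$ is Binomial$(m,r/n)$. Choose $r$ so large that, for large $n$, we have $cr/2\le N(J)\le2cr$ with probability at least $1-\xi$. Require also that
$$\frac{cr/2+1}{cr/2+2D+2}\ge1-\xi.$$

*Step 3: $J$ is not split.* Suppose $N(J)\le2cr$. Consider a configuration with $K\le Mn$, with $N_\pm\le D$, and with a split in $J$. Delete the first such split. The merged cell holds at most $2D+2cr$ resampled points. By Lemma 1(1), the old density is at most $\alpha_+Mn\,4^{2D+2cr}$ times the new one. Integrating over the position of the deleted split bounds the posterior probability of these configurations by $\alpha_+M\delta\,4^{2D+2cr}$. Choose $\delta$ to make this at most $\xi$.

Given $\mathcal E$, the exceptional events have total probability at most $6\xi+o(1)$ under the joint law of data, resample and splits. Outside them, the cell containing $x$ holds at least $cr/2$ ones and at most $2D$ zeros. Its mean height is then at least $1-\xi$. Since $\mathcal E$ depends only on the original data,
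$$\mathbb E[1-\bar f(x)\mid\mathcal E]=\mathbb E[1-\hat f^*(x)\mid\mathcal E]\le7\xi+o(1).\tag{7}$$
Take $\xi=\eta/14$ and apply Markov's inequality. ∎

We come now to the main theorem.

**Theorem 2.** *Let $m=\lfloor cn\rfloor$. Suppose that $\kappa(k+1)/\kappa(k)\to\alpha\in(0,1)$ and that $\theta_*<2/5$. Then:*

1. *$\pi^*(\epsilon n\le K\le Mn)\to1$ in probability, for some $0<\epsilon<M<\infty$.*
2. *Statement (5) holds at almost every $x$ with $0<f_0(x)<1$.*
3. *$\liminf_n\mathbb E\|\bar f-f_0\|_1>0$.*
4. *Unless $f_0\in\{0,\frac12,1\}$ a.e., the expected error rate of the classifier $1\{\bar f>\frac12\}$ stays bounded away from the Bayes error as $n\to\infty$.*

*Proof.* Choose $\theta\in(\theta_*,2/5)$, so that $\gamma(\theta)>0$. Choose $\epsilon_1\le\epsilon_0$ with
$$\gamma(\theta)\log(1/\epsilon_1)\ge2+\log(1/\alpha).$$
For $k=\lfloor\epsilon_1n\rfloor$, Proposition 1 gives $\kappa(k)R_k\ge e^k$ w.h.p.

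By Lemma 2(3), $\sum_{j\le\epsilon n}\kappa(j)R_j\le e^{\epsilon_1n/2}$ w.h.p. if $\epsilon$ is small. By Lemma 2(1), $\sum_{j>Mn}\kappa(j)R_j\le1$ w.h.p. if $M$ is large. This proves part 1, and Lemma 7 gives part 2.

The set $\{0<f_0<1\}$ has positive measure, because $\theta_*<1$. Part 3 follows by Fatou's lemma. So does part 4, since the excess error is the integral of $|2f_0(x)-1|$ times the probability of disagreeing with the Bayes rule at $x$. ∎

Lemma 3 translates the two theorems into conditions on $f_0$.

**Corollary 2.** *Suppose $\{0<f_0<1\}$ has positive measure, and let $\underline p$ be the essential infimum of $\min(f_0,1-f_0)$ over this set.*

1. *If $c>3/2$, or $\underline p=0$, or $c<3/2$ and $\underline p<p_c$, then the bagged estimate is inconsistent for every geometric prior.*
2. *If $c<3/2$ and $\underline p>p_c$, then bagging is consistent for every geometric prior with sufficiently small $\alpha$.*

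**Remark 1.** The bound (7) concerns a single resample. Parts 2–4 of Theorem 2 therefore hold for an average over any number of resamples. Part 4 also holds for a majority vote.

### 6.3 Poisson Priors

The priors covered by Coram's consistency theorem survive bagging, by Theorem 1(1). The threshold still shows in the number of steps they use. In the next theorem, a Poisson prior has $\beta=1$.

**Theorem 3.** *Let $f_0$ be a step function with values in $(0,1)$, and let $\log\kappa(k)=-(\beta+o(1))k\log k$ with $\beta>0$. Put*
$$\nu=\frac{(2-5\theta_*)^+}{(2-5\theta_*)^++4\beta\theta_*}.$$
*Then $\pi^*(n^{\nu-\epsilon}\le K\le n^{\nu+\epsilon})\to1$ in probability, for every $\epsilon>0$.*

*Proof.* Let $\gamma_+=\max(\gamma(\theta_*),0)$, so that $\gamma_+(1-\nu)=\beta\nu$. We may assume that $\epsilon$ is small.

Apply Proposition 2 with $\theta$ just below $\min(\theta_*,2/5)$. W.h.p.,
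$$\kappa(k)R_k\le e^{-ak\log n}\quad\text{for }n^{\nu+\epsilon}\le k\le n.$$
Lemma 2(1) gives the same bound for $k>n$. The normalizing sum is at least $m^{-C}$ by Lemma 2(2). This proves the upper bound on $K$.

If $\nu>0$, apply Proposition 1 with $\theta$ just above $\theta_*$ and $k=\lfloor n^{\nu-\epsilon/2}\rfloor$. W.h.p., $\kappa(k)R_k\ge e^{ak\log n}$. By Proposition 2, the models with at most $n^{\nu-\epsilon}$ steps contribute at most $\exp(Cn^{\nu-\epsilon}\log n)$, which is negligible in comparison. ∎

## 7 Discussion

### 7.1 Theory and Practice

For a geometric prior, no fixed resampling fraction is safe, since $f_0(x)=x$ has $\theta_*=0$ for every $c$. The choice $m=2n$, which is calibrated in correct parametric models, fails here whenever the labels are noisy.

There are three remedies. One may use a prior with a Poisson tail, or take $m=o(n)$; both are covered by Theorem 1. One may also sample without replacement. Each subsample is then an ordinary independent sample, to which [6] applies.

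### 7.2 What Is Not Settled

The results are asymptotic, and the limiting error in Theorem 2 may be very small. They do not show that the wobbles Coram saw at $n=1024$ are an instance of it. His test function stays roughly between $0.12$ and $0.88$, so ordinary bagging is consistent there for small $\alpha$. I have not computed $\alpha_0$, and I do not know whether it exceeds his choice $\alpha=\frac12$. The boundary case $\theta_*=2/5$ is also left open for geometric priors.
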